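# Undecidability of the best error bound for a linear complementarity problem with unique solution

Claude

*Autonomous unpublished manuscript*

For a linear complementarity problem with a **P**-matrix, the bounds of Chen and Xiang compare the error with the natural residual in an arbitrary norm. Dussault and Gilbert have shown that, in the $\ell_\infty$ norm, the upper factor can be computed exactly. This paper asks how far the bounds can be improved by choosing the norm, and shows that no algorithm gives the exact answer. Fix a rational $\gamma>1$ and a sufficiently large order. It is then undecidable whether a rational **P**-matrix admits a norm in which the error is at most $\gamma$ times the residual, for all right-hand sides. It is also undecidable whether the ratio of the upper and lower factors can be brought down to $\gamma$ by measuring the error and the residual in two different norms. Both results hold in every neighborhood of an explicit symmetric, strictly diagonally dominant M-matrix. As a consequence, some rational matrices have an optimal norm but no semialgebraic one.

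**Keywords:** Error bound, extreme diagonal matrix, Hilbert's tenth problem, joint spectral radius, linear complementarity problem, P-matrix, undecidability.

**AMS MSC 2020:** 03D35, 15A60, 65F35, 90C33, 90C60.

## 1 Introduction

The quality of an error bound depends on the norm in which it is written. This paper studies the best choice of that norm for the *linear complementarity problem* (LCP)

$$0\leqslant x\perp (Mx+q)\geqslant 0, \tag{1.1}$$

with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. We assume that $M$ belongs to the class **P** of matrices with positive principal minors, so that (1.1) has exactly one solution $\bar x$ for each $q$ [8]. The *natural residual* is $r(x):=\min(x,Mx+q)$.

Let $[0,I]$ be the set of diagonal matrices with diagonal entries in $[0,1]$, and let $\mathcal D:=\operatorname{ext}[0,I]$ be the subset of those with entries in $\{0,1\}$. Set $C_D:=I-D+DM$. Chen and Xiang [7; 2006] proved that

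$$\Big(\max_{D\in[0,I]}\|C_D\|\Big)^{-1}\|r(x)\|\leqslant\|x-\bar x\|\leqslant\Big(\max_{D\in[0,I]}\|C_D^{-1}\|\Big)\|r(x)\|. \tag{1.2}$$

Dussault and Gilbert [9; 2021] extended (1.2), with an arbitrary norm, to a generalized LCP that contains (1.1). For the $\ell_\infty$ norm, they showed that both maxima are attained on $\mathcal D$, which makes the factors finitely computable. Zamani and Hladík [16] have a similar result for absolute value equations and scaled $\ell_p$ norms, together with NP-hardness results.

For a given norm, the factors in (1.2) are the best ones that are valid for all $q$ (lemma 2.1). The norm itself remains free, and the gain can be large. There are matrices of order 3 whose upper factor is 1 in a suitable norm and is as large as one wishes in all the scaled $\ell_p$ norms (section 4.1).

For $\gamma>0$, we therefore consider two properties of $M$. The first is the existence of one norm such that

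$$\forall\,q,x\in\mathbb R^n:\quad \|x-\bar x\|\leqslant\gamma\,\|r(x)\|. \tag{E$_1$}$$

The second is the existence of two norms such that

$$\forall\,q,x\in\mathbb R^n:\quad \|r(x)\|'\leqslant\|x-\bar x\|\leqslant\gamma\,\|r(x)\|'. \tag{E$_2$}$$

For $m\in\{1,2\}$, let $\gamma_m(M)$ be the infimum of the $\gamma$'s for which (E$_m$) holds. Thus $\gamma_1(M)$ is the best upper factor in (1.2). Since $\|\cdot\|'$ can be rescaled, $\gamma_2(M)$ is the best ratio of an upper to a lower factor over all pairs of norms.

We shall show that the exact computation of [9] cannot be extended to these best factors. For each rational $\gamma>1$ and each sufficiently large fixed $n$, neither (E$_m$) nor the inequality $\gamma_m(M)\leqslant\gamma$ is decidable (proposition 3.1). This remains true for matrices that are both positive definite (not necessarily symmetric) and strictly diagonally dominant.

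The numbers $\gamma_m(M)$ are joint spectral radii [13, 10], and the closest earlier results belong to that subject. Blondel and Tsitsiklis [5; 2000] proved that the boundedness of the products of two given matrices is undecidable. This was extended to a fixed order [3], to positive matrices [14] and to continuous time [17]. Those results concern families whose members can be chosen freely. Here a single matrix determines the whole family and each row is switched independently, so that two members cannot be prescribed without admitting many intermediate ones. For nonnegative matrices, independence of the rows actually makes the joint spectral radius tractable [4]. Products of the $C_D$'s themselves describe asynchronous iterations [6], for which Kozyakin [11] ruled out semialgebraic stability criteria. We know of no earlier undecidability result for the factors in (1.2).

Our proof borrows two ideas: powers of unipotent matrices can encode a Diophantine equation (see [2]), and a threshold problem can be fed back into a growth problem [5]. Its own contribution is a way of forcing independent switches to act simultaneously, and of realizing this mechanism with the matrices $C_D^{-1}$.

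Section 2 gathers the known facts that we need. Section 3 states and proves the main result. Section 4 gives examples, a consequence for optimal norms and the limits of the result.

### Notation

We write $\mathbb N:=\{0,1,\dots\}$ and $[i:j]:=\{i,\dots,j\}$. The vector of all ones is $e$ and the $i$th basis vector is $e^i$. The spectral radius is denoted by $\rho$. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column.

## 2 Background

### 2.1 Error bounds and matrix products

The first lemma is the result of [9, 16], in the form needed for arbitrary norms.

**Lemma 2.1 (extreme diagonal matrices)** *Let $M\in\mathbf P$, let $\|\cdot\|$ and $\|\cdot\|'$ be norms, and let $\check\gamma\geqslant0$ and $\gamma>0$. The following properties are equivalent:*

- *(i) $\check\gamma\|r(x)\|'\leqslant\|x-\bar x\|\leqslant\gamma\|r(x)\|'$ for all $q$ and $x$,*
- *(ii) $\check\gamma\|C_Dv\|'\leqslant\|v\|\leqslant\gamma\|C_Dv\|'$ for all $D\in\mathcal D$ and $v\in\mathbb R^n$.*

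PROOF. [(i) ⇒ (ii)] For $D\in\mathcal D$, take $q:=(I-D)e-MDe$. Then $\bar x=De$ and $r(x)=C_D(x-\bar x)$ near $\bar x$. One concludes by homogeneity.

[(ii) ⇒ (i)] One has $r(x)=C_D(x-\bar x)$ for some $D\in[0,I]$ [7; 9, (3.2b)]. For $E\in\mathcal D$, set $t_E:=\prod_{E_{ii}=1}D_{ii}\prod_{E_{ii}=0}(1-D_{ii})$. Then $C_D=\sum_Et_EC_E$ is a convex combination, which gives the lower bound. The determinant and the adjugate of $C_D$ are affine in each $D_{ii}$, so that

$$C_D^{-1}=\frac{\sum_Et_E(\det C_E)\,C_E^{-1}}{\sum_Et_E\det C_E}.$$

Each $\det C_E$ is a principal minor of $M$. This is therefore also a convex combination, which gives the upper bound. □

The second lemma uses the norm of Rota and Strang [13]. Set $\mathcal D_1:=\{0\}$ and $\mathcal D_2:=\mathcal D$.

**Lemma 2.2 (bounded products)** *A matrix $M\in\mathbf P$ satisfies* (E$_m$) *if and only if the finite products of the matrices*

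$$\gamma^{-1}C_D^{-1}C_E,\qquad (D,E)\in\mathcal D\times\mathcal D_m, \tag{2.1}$$

*form a bounded set. Moreover, $\gamma_m(M)\geqslant\gamma\,\rho(\Pi)^{1/T}$ for any product $\Pi$ of $T\geqslant1$ of these matrices.*

PROOF. Suppose that (E$_m$) holds with the constant $\gamma'$. By lemma 2.1, the matrices (2.1) have norm at most $\gamma'/\gamma$. This proves the "only if" part and the last claim.

Suppose that the products are bounded. Set $\|v\|:=\sup_\Pi\|\Pi v\|_1$, the empty product being included. This norm satisfies $\|C_D^{-1}C_Ev\|\leqslant\gamma\|v\|$ on $\mathcal D\times\mathcal D_m$. If $m=1$, lemma 2.1 gives (E$_1$). If $m=2$, set $\|w\|':=\gamma^{-1}\max_{D\in\mathcal D}\|C_D^{-1}w\|$. Then $\|C_Ev\|'\leqslant\|v\|\leqslant\gamma\|C_Ev\|'$ for all $E\in\mathcal D$, and lemma 2.1 gives (E$_2$). □

### 2.2 An undecidable sign problem

We fix a set $\mathcal S\subseteq\mathbb N$ that is recursively enumerable but not decidable. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is a polynomial $F$ with integer coefficients such that $a\in\mathcal S$ if and only if $F(a,\cdot)$ has a zero with coordinates in $\mathbb N$.

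**Lemma 2.3 (sign of a polynomial)** *There are integers $k,\nu\geqslant2$ and a computable sequence $(Q_a)_{a\in\mathbb N}$ of integer polynomials in $k$ variables, of degree at most $\nu$, with the following properties.*

1) *If $a\notin\mathcal S$, then $Q_a<0$ on $\mathbb N^k$.*
2) *If $a\in\mathcal S$, there is an integer vector $\bar\tau\geqslant e$ such that $Q_a(\bar\tau-b)=1$ for all $b\in\{0,1\}^k$.*

PROOF. Replace each unknown of $F$ by an expression $\sum_{i=1}^4(\tau_i-\tau_i')^2$ in eight new unknowns. By the four-square theorem, $a\in\mathcal S$ if and only if the new $F(a,\cdot)$ has a zero in $\mathbb Z^k$. Its zeros are invariant under translation by $e$. Take

$$Q_a(\tau):=1-2\prod_{b\in\{0,1\}^k}F(a,\tau+b)^2 .$$

Point 1 is clear, and point 2 holds for any integer zero $\bar\tau\geqslant e$. □

## 3 Undecidable error bounds for the LCP

### 3.1 The main result

For $\gamma>1$ and $p<n$, set $\theta:=1/\gamma$ and

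$$M_\gamma:=\begin{pmatrix}I_p-\frac{1-\theta}{p}\,ee^{\mathsf T}&0\\0&I_{n-p}\end{pmatrix}. \tag{3.1}$$

This rank-one modification of the identity is a symmetric M-matrix with eigenvalues $\theta$ and $1$. All the matrices close to it are positive definite and strictly diagonally dominant by rows and by columns.

**Proposition 3.1 (undecidability of the best factors)** *There are integers $p<n_0$ with the following property. Fix $n\geqslant n_0$, $m\in\{1,2\}$, a rational $\gamma>1$ and a neighborhood $\mathcal N\subseteq\mathbf P$ of $M_\gamma$. Then there is an algorithm that maps each $a\in\mathbb N$ to a rational matrix $M(a)\in\mathcal N$ such that*

1) *if $a\notin\mathcal S$, then $M(a)$ satisfies* (E$_m$) *and $\gamma_m(M(a))=\gamma$,*
2) *if $a\in\mathcal S$, then $\gamma_m(M(a))>\gamma$.*

*In particular, no algorithm decides, for all the rational matrices $M\in\mathcal N$, whether* (E$_m$) *holds. The same is true of the inequality $\gamma_m(M)\leqslant\gamma$.*

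The proof has three steps. Section 3.2 evaluates $Q_a$ by a network of independent switches. Section 3.3 turns the sign of the network's response into the growth of matrix products. Section 3.4 finds these products among those of lemma 2.2 and shows that the remaining factors are contractions. From now on, $m$ and $\gamma$ are fixed.

### 3.2 Networks of independent switches

A *network* has nodes $1,\dots,g$ and a *kernel* $h_{ij}:\mathbb N\to\mathbb Q$ for each pair $j<i$. A *schedule* is a choice of switches $d_i(t),d_i'(t)\in\{0,1\}$ for all nodes $i$ and times $t\in\mathbb N$, with $d_i'\equiv0$ when $m=1$. For $i\geqslant2$, the input $w_i$ and the output $z_i$ of node $i$ are defined by $w_i(-1):=0$ and

$$w_i(t)=\sum_{j<i}\sum_{s=0}^th_{ij}(t-s)\,z_j(s),\qquad z_i(t)=d_i(t)\,w_i(t)+d_i'(t)\,w_i(t-1). \tag{3.2}$$

A *response* is a value $w_g(T)$ obtained, for some schedule and some $T\in\mathbb N$, when $z_1$ is the unit pulse: $z_1(0)=1$ and $z_1(t)=0$ for $t\geqslant1$.

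**Lemma 3.2 (synchronization)** *There is an integer $g$, depending only on $k$ and $\nu$, with the following property. From $a\in\mathbb N$ and a rational $\mu\in(0,1)$, one can compute a network with $g$ nodes that has a positive response if and only if $a\in\mathcal S$. Each kernel $h_{ij}(\tau)$ is the product of $\mu_{ij}^\tau$, where $\mu_{ij}\in\{1,\mu\}$, by a rational polynomial in $\tau$ of degree at most $\nu$.*

PROOF. 1) *Construction.* Write $Q_a(\tau)=\sum_\alpha Q_{a,\alpha}\tau^\alpha$, where $\alpha$ ranges over all of $[0:\nu]^k$. Let $\mathcal C$ be the set of pairs $c=(\alpha,\sigma)$ in which $\sigma\in\{-1,1\}^k$ satisfies $\sigma_1\cdots\sigma_k=1$. Define polynomials in one variable by

$$\pi_{c,1}(t):=Q_{a,\alpha}\,\sigma_1t^{\alpha_1},\qquad \pi_{c,l}(t):=\sigma_lt^{\alpha_l}\quad\text{for } l\in[2:k].$$

For a nonempty $J\subseteq[1:k]$, one has

$$\sum_{c\in\mathcal C}\prod_{l\in J}\pi_{c,l}(\tau_l)=\begin{cases}2^{k-1}Q_a(\tau)&\text{if }J=[1:k]\\0&\text{otherwise.}\end{cases} \tag{3.3}$$

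To see the second case, change one sign $\sigma_l$ inside $J$ and one outside $J$.

The nodes are, in this order: a *source*; one *leader* for each $l\in[0:k]$; the *followers* $(c,l)\in\mathcal C\times[0:k]$, listed by increasing $l$; and a *sink*. Let $N:=(k+1)|\mathcal C|$ be the number of followers. All the kernels vanish, except possibly the following ones.

| From | To | Kernel at $\tau$ |
|---|---|---|
| source | each leader | $1$ |
| source | each follower | $1-2m$ |
| leader $l$ | follower $(c,l)$ | $2-2(m+1)\tau$ |
| follower $(c,l-1)$ | follower $(c,l)$ | $f_{c,l}(\tau):=\delta\mu^\tau\pi_{c,l}(\tau)$ |
| each follower | sink | $1$ |
| source | sink | $-mN$ |

With $\eta:=1/(mN+2)$, the rational $\delta>0$ is chosen so that

$$m\sum_{\tau\in\mathbb N}|f_{c,l}(\tau)|\leqslant\eta/2\qquad\text{for all }c\text{ and }l. \tag{3.4}$$

Such a $\delta$ is computable, since $\sum_\tau\mu^\tau\tau^j\leqslant j!/(1-\mu)^{j+1}$. We set $f_{c,l}(\tau):=0$ for $\tau<0$.

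2) *Each leader selects at most one time.* Fix a schedule and a time $T$. The output $\hat z_l(t)$ of leader $l$ is an integer in $[0:m]$. The source and this leader together supply each follower $(c,l)$ with the input

$$u_l(t):=1-2m+\sum_{s=0}^t\big(2-2(m+1)(t-s)\big)\hat z_l(s).$$

For $s<t$, the coefficient of $\hat z_l(s)$ is at most $-2m$. Hence $u_l(t)\leqslant1-2m\leqslant-1$ if $\hat z_l(s)\neq0$ for some $s<t$. Otherwise $u_l(t)=1-2m+2\hat z_l(t)$, which is $1$ if $\hat z_l(t)=m$ and is at most $-1$ if not. Therefore $u_l(t)\leqslant-1$ at all times, with at most one exception $t_l$, at which $u_l(t_l)=1$.

3) *Expansion of the response.* A *firing* of a follower with switches $d,d'$ is a pair $(s,s')$ of times in $[0:T]$ such that either $s'=s$ and $d(s')=1$, or $s'=s+1$ and $d'(s')=1$. It reads the input at time $s$ and adds it to the output at time $s'$. At most $m$ firings of a follower read at a given time.

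A *path* is a sequence of firings $(s_i,s_i')$ of consecutive followers $(c,i)$, $i\in[l:l']$, where $c\in\mathcal C$ and $0\leqslant l\leqslant l'\leqslant k$. Its *weight* is

$$u_l(s_l)\prod_{i=l+1}^{l'}f_{c,i}(s_i-s_{i-1}').$$

Repeated substitution in (3.2) shows that $w_g(T)+mN$ is the sum of the weights of all the paths.

4) *The followers must obey their leaders.* By (3.4), the paths that start with a given firing $(s,s')$ of $(c,l)$ have total weight $u_l(s)(1+\epsilon)$, where $|\epsilon|\leqslant\sum_{j\geqslant1}(\eta/2)^j\leqslant\eta$. Call the firing *good* if $u_l(s)=1$, and *bad* otherwise. A good firing contributes at most $1+\eta$ and a bad one at most $-(1-\eta)$. There are at most $mN$ good firings.

If there are fewer than $mN$ good firings, or if there is a bad one, then

$$w_g(T)\leqslant-mN+mN(1+\eta)-(1-\eta)=(mN+1)\eta-1<0.$$

In the remaining case, which we call *synchronous*, all the $t_l$ exist and the firings of $(c,l)$ are exactly the pairs $(t_l,t_l+j)$ with $j\in[0:m-1]$.

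5) *The synchronous case.* The paths made of one firing have total weight $mN$. For the longer paths, the possible times do not depend on $c$. Fix $l$, $l'$ and these times, and sum over $c$. The sum vanishes if some $s_i-s_{i-1}'$ is negative. By (3.3), it also vanishes unless $(l,l')=(0,k)$. With $\tau_i:=t_i-t_{i-1}$, it follows that

$$w_g(T)=m\,2^{k-1}\delta^k\sum_{\substack{b\in[0:m-1]^k\\ b\leqslant\tau}}\mu^{e^{\mathsf T}(\tau-b)}\,Q_a(\tau-b), \tag{3.5}$$

where the factor $m$ counts the choices of the last firing.

If $a\notin\mathcal S$, (3.5) is nonpositive, so that no response is positive. If $a\in\mathcal S$, take $\bar\tau$ from lemma 2.3 and set $t_0:=1$, $t_l:=t_{l-1}+\bar\tau_l$ and $T:=t_k+1$. Turn on the $m$ switches of leader $l$ at time $t_l$ only. Since $t_l\geqslant1$, one has $\hat z_l(t_l)=m$. Give the followers the synchronous firings. Then (3.5) holds with $\tau=\bar\tau$ and is positive. □

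### 3.3 From networks to matrix products

Set $p:=1+(\nu+1)g(g-1)/2$ and $\mathcal A_0:=\operatorname{Diag}(1,\theta,\dots,\theta)\in\mathbb R^{p\times p}$. With a triple $(\mathcal A,\mathcal B,\Gamma)\in\mathbb R^{p\times p}\times\mathbb R^{p\times g}\times\mathbb R^{g\times p}$ close to $(\mathcal A_0,0,0)$, we associate the finite set $\mathcal G$ of the matrices

$$(I-\mathcal B\Delta\Gamma)^{-1}(\mathcal A+\theta\,\mathcal B\Delta'\Gamma). \tag{3.6}$$

Here $\Delta$ and $\Delta'$ range over the diagonal matrices with entries in $\{0,1\}$, with $\Delta'=0$ when $m=1$. Note that $\mathcal A\in\mathcal G$.

**Lemma 3.3 (feedback)** *Fix $\lambda\in(0,1]$ and a neighborhood $\mathcal V$ of $(\mathcal A_0,0,0)$. There is an algorithm that maps each $a\in\mathbb N$ to a rational triple in $\mathcal V$ for which $\mathcal G$ is well defined, $\rho(\mathcal A)=1$, and*

1) *if $a\notin\mathcal S$, every product $\Pi$ of matrices in $\mathcal G$ satisfies $\|\Pi\|_1\leqslant1+\lambda$,*
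2) *if $a\in\mathcal S$, some product $\Pi$ of matrices in $\mathcal G$ satisfies $\rho(\Pi)>1$.*

PROOF. By shrinking $\mathcal V$, we may assume that it is a ball of rational radius on which the matrices (3.6) exist and satisfy

$$\forall\,G\in\mathcal G:\quad\|G-\mathcal A_0\|_1\leqslant\varepsilon:=\lambda(1-\theta)/4. \tag{3.7}$$

1) *Construction.* Take the network of lemma 3.2, for a $\mu$ to be chosen. Let $Z$ be the lower shift matrix of order $\nu+1$, and set $J_{ij}:=\mu_{ij}(I+(1-\mu)Z)$ for $j<i$. The components of $J_{ij}^\tau e^1$ are $\mu_{ij}^\tau\binom{\tau}{l}(1-\mu)^l$, for $l\in[0:\nu]$. One can therefore compute rational vectors $c_{ij}$ such that

$$\forall\,\tau\in\mathbb N:\quad c_{ij}^{\mathsf T}J_{ij}^\tau e^1=h_{ij}(\tau).$$

Write $y\in\mathbb R^p$ as $(y_1,\xi)$, where $\xi$ has one block $\xi_{ij}\in\mathbb R^{\nu+1}$ for each pair $j<i$. For a rational $\omega>0$, define the triple by its action on $y$ and on $\zeta\in\mathbb R^g$:

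$$\begin{aligned}
(\mathcal Ay)_1&:=y_1,&(\mathcal Ay)_{ij}&:=\theta J_{ij}\xi_{ij},\\
(\mathcal B\zeta)_1&:=\omega\zeta_g,&(\mathcal B\zeta)_{ij}&:=\omega^{i-j}\zeta_j\,e^1,\\
(\Gamma y)_1&:=\omega y_1,&(\Gamma y)_i&:=\textstyle\sum_{j<i}\omega^{i-j}c_{ij}^{\mathsf T}\xi_{ij}\quad(i\geqslant2).
\end{aligned}$$

One has $\|\mathcal A-\mathcal A_0\|_1\leqslant2(1-\mu)$, while $\mathcal B$ and $\Gamma$ tend to zero with $\omega$. We choose first $\mu$ close to 1 and then $\omega$ small, so that the triple is in $\mathcal V$. Since $\rho(\theta J_{ij})<1$, one has $\rho(\mathcal A)=1$ and $\mathcal A^s\to e^1(e^1)^{\mathsf T}$ as $s\to\infty$.

2) *An invariant cone.* Suppose that $y_1>0$ and $\|\xi\|_1\leqslant\lambda y_1$, and let $(y_1^+,\xi^+):=Gy$ with $G\in\mathcal G$. From $\|y\|_1\leqslant2y_1$ and (3.7),

$$y_1^+\geqslant(1-2\varepsilon)y_1>0,\qquad\|\xi^+\|_1\leqslant(\theta\lambda+2\varepsilon)y_1\leqslant\lambda(1-2\varepsilon)y_1\leqslant\lambda y_1^+.$$

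Hence any trajectory $y(0)=e^1$, $y(t)=G_ty(t-1)$, with $G_t\in\mathcal G$, satisfies

$$y_1(t)>0\qquad\text{and}\qquad\|y(t)\|_1\leqslant(1+\lambda)\,y_1(t). \tag{3.8}$$

3) *The trajectory runs the network.* By (3.6), for $t\geqslant1$,

$$y(t)=\mathcal Ay(t-1)+\mathcal B\zeta(t),\qquad\text{where }\ \zeta(t):=\Delta(t)\Gamma y(t)+\theta\Delta'(t)\Gamma y(t-1).$$

Since $\xi(0)=0$, one gets, for $i\geqslant2$,

$$(\Gamma y(t))_i=\sum_{j<i}\sum_{s=1}^t\omega^{2(i-j)}\theta^{t-s}h_{ij}(t-s)\,\zeta_j(s).$$

Set $\zeta(0):=0$, $w_i(t):=\omega^{-2i}\theta^{-t}(\Gamma y(t))_i$ and $z_i(t):=\omega^{-2i}\theta^{-t}\zeta_i(t)$. These sequences satisfy (3.2), with the schedule given by the diagonals of $\Delta(t)$ and $\Delta'(t)$. By (3.8), the source output $z_1$ is nonnegative. By linearity of (3.2),

$$w_g(t)=\sum_{s=1}^tz_1(s)\,R(s,t), \tag{3.9}$$

where $R(s,t)$ is the response at time $t-s$ for the schedule shifted by $s$. Finally,

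$$y_1(t)=y_1(t-1)+\omega^{2g+1}\theta^t\big(d_g(t)w_g(t)+d_g'(t)w_g(t-1)\big). \tag{3.10}$$

4) *Case where $a\notin\mathcal S$.* By (3.9) and lemma 3.2, $w_g\leqslant0$. By (3.10), $y_1(t)\leqslant1$. Then (3.8) gives $\|\Pi e^1\|_1\leqslant1+\lambda$ for every product $\Pi$.

The other columns are bounded by induction on the length of the product. For $i\geqslant2$ and $G\in\mathcal G$, (3.7) gives $\|Ge^i\|_1\leqslant\theta+\varepsilon\leqslant1$. Hence $\|\Pi Ge^i\|_1\leqslant\|\Pi\|_1\leqslant1+\lambda$.

5) *Case where $a\in\mathcal S$.* Take a schedule with a positive response at some time $T$, and delay it by one step. At nodes $1$ and $g$, turn on only $d_1(1)$ and $d_g(T+1)$. Then $z_1$ is a positive pulse at time 1, and (3.9)–(3.10) give $y_1(T+1)>1$. Thus some product $\Pi$ has $\Pi_{11}>1$. As $s\to\infty$, the product $\mathcal A^s\Pi$ tends to $e^1(e^1)^{\mathsf T}\Pi$, whose spectral radius is $\Pi_{11}$. Hence $\rho(\mathcal A^s\Pi)>1$ for large $s$. □

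### 3.4 From matrix products to the LCP

PROOF OF PROPOSITION 3.1. Let $n_0:=p+g$. If $n>n_0$, append $n-n_0$ zero columns to $\mathcal B$ and as many zero rows to $\Gamma$, which does not change $\mathcal G$.

1) *Construction.* Set $\lambda:=(1-\theta)/(4p)$. Let $L\in\mathbb Q^{p\times p}$ have first row $e^{\mathsf T}/p$ and, for $i\geqslant2$, $i$th row $\frac{\lambda}{2p}(e^i-e^1)^{\mathsf T}$. It is nonsingular and $Le=e^1$. For a triple close to $(\mathcal A_0,0,0)$, define

$$W:=\theta\big(\mathcal A+(m-1)\theta\,\mathcal B\Gamma\big)^{-1},\qquad U:=\begin{pmatrix}L^{-1}(W-I)\\-\Gamma\end{pmatrix},\qquad V:=\begin{pmatrix}L&W\mathcal B\end{pmatrix},$$

and $M:=I+UV$. This matrix depends continuously on the triple and is rational when the triple is. At $(\mathcal A_0,0,0)$, one has $W-I=-(1-\theta)e^1(e^1)^{\mathsf T}$, so that $M=M_\gamma$.

2) *Reduction to order $p$.* Write $D=\operatorname{Diag}(D',D'')$, with $D'$ of order $p$. Since $C_D=I+DUV$, the matrix $C_D$ is the identity on $\ker V$ and $VC_D=H_DV$, where

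$$H_D:=I+VDU=I+LD'L^{-1}(W-I)-W\mathcal BD''\Gamma. \tag{3.11}$$

The matrix $V$ is onto. Take a basis of $\ker V$ and complete it by preimages under $V$ of $e^1,\dots,e^p$. In this basis, the matrices (2.1) read

$$\begin{pmatrix}\theta I&X_{D,E}\\0&G_{D,E}\end{pmatrix},\qquad\text{where }\ G_{D,E}:=\theta H_D^{-1}H_E. \tag{3.12}$$

In a product of $T$ such matrices, the upper right block has the form $\sum_{s=1}^T\theta^{T-s}X_sG_{s-1}\cdots G_1$. Since $\theta<1$, the products of the matrices (2.1) are bounded as soon as those of the $G_{D,E}$ are. Moreover, the spectral radius of a product is at least that of its lower right block.

3) *Regular pairs.* Call $(D,E)\in\mathcal D\times\mathcal D_m$ *regular* if $D'=I$ and $E'=0$. In that case, (3.11) gives $H_D=W(I-\mathcal BD''\Gamma)$ and $H_E=I-W\mathcal BE''\Gamma$. Hence

$$G_{D,E}=(I-\mathcal BD''\Gamma)^{-1}\Big(\mathcal A+\theta\,\mathcal B\big((m-1)I-E''\big)\Gamma\Big).$$

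The regular pairs thus produce exactly the set $\mathcal G$.

4) *The other pairs give contractions.* At the triple $(\mathcal A_0,0,0)$, (3.11) becomes

$$H_D=I-(1-\theta)LD'e\,(e^1)^{\mathsf T}=\begin{pmatrix}\chi_D&0\\v_D&I\end{pmatrix},$$

where $\chi_D:=1-4\lambda\operatorname{tr}D'\in[\theta,1]$ and $\|v_D\|_1\leqslant\lambda/2$. With $\chi:=\theta\chi_E/\chi_D\in(0,1]$, it follows that

$$G_{D,E}=\begin{pmatrix}\chi&0\\\theta v_E-\chi v_D&\theta I\end{pmatrix}.$$

Suppose that the pair is not regular. If $E'\neq0$, then $\chi\leqslant\chi_E\leqslant1-4\lambda$. If $D'\neq I$, then $\chi\leqslant\theta/(\theta+4\lambda)\leqslant1-4\lambda$, because $\theta+4\lambda\leqslant1$. In both cases, $\|G_{D,E}\|_1\leqslant1-3\lambda$.

By continuity, there is a neighborhood $\mathcal V$ of $(\mathcal A_0,0,0)$, independent of $a$, on which $M$ is defined and lies in $\mathcal N$, and on which

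$$\|G_{D,E}\|_1\leqslant1-\lambda\qquad\text{for every pair that is not regular.} \tag{3.13}$$

5) *Conclusion.* Apply lemma 3.3 with these $\lambda$ and $\mathcal V$, and let $M(a)$ be the matrix built from the resulting triple.

Suppose that $a\notin\mathcal S$. A product of matrices $G_{D,E}$ with $j$ nonregular factors is split by them into $j+1$ possibly empty products of matrices in $\mathcal G$. By lemma 3.3 and (3.13), its norm is at most $(1+\lambda)^{j+1}(1-\lambda)^j\leqslant1+\lambda$. By step 2 and lemma 2.2, (E$_m$) holds. Since $\mathcal A\in\mathcal G$ and $\rho(\mathcal A)=1$, they also give $\gamma_m(M(a))\geqslant\gamma$, so that equality holds.

Suppose that $a\in\mathcal S$. By lemma 3.3 and steps 2 and 3, some product of the matrices (2.1) has spectral radius larger than 1. By lemma 2.2, $\gamma_m(M(a))>\gamma$.

An algorithm for either question in the last claim would therefore decide $\mathcal S$, which is impossible. □

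## 4 Discussion

### 4.1 The gain from a change of norm is unbounded

Let $M=I+K$, with $K$ symmetric positive definite, and set $\|v\|_K:=(v^{\mathsf T}Kv)^{1/2}$. The usual computation for monotone operators gives

$$\|C_Dv\|_K^2=\|v\|_K^2+2(Kv)^{\mathsf T}D(Kv)+\|DKv\|_K^2\geqslant\|v\|_K^2 .$$

Hence (E$_1$) holds with $\gamma=1$. No smaller value is possible, since $C_0=I$.

Now take, for $s,t>0$,

$$K:=I+s\,Y^{\mathsf T}Y,\qquad Y:=\begin{pmatrix}1&1&1+t\\1&0&1\end{pmatrix},$$

and let $D:=\operatorname{Diag}(0,1,1)$ and $E:=\operatorname{Diag}(1,0,0)$. The kernel of $Y$ is spanned by $(1,t,-1)$ and its last two columns are independent. As $s\to\infty$, one therefore has $C_D^{-1}e^1\to(1,t,-1)$. One also has $C_E^{-1}e^2\to(-\frac12,1,0)$.

An absolute norm satisfies $\|v\|\geqslant|v_i|\,\|e^i\|$ for all $i$. Its upper factor $\beta$ in (1.2) thus obeys

$$\beta^2\geqslant|(C_D^{-1})_{21}|\,|(C_E^{-1})_{12}|\to t/2.$$

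For large $s$, the upper factor is at least $\sqrt{t/3}$ in every absolute norm, including all the scaled $\ell_p$ norms, although $\gamma_1(M)=1$.

### 4.2 M-matrices

When $m=1$, the matrices of proposition 3.1 can be arbitrarily close to an M-matrix, but the undecidability of $\gamma_1(M)\leqslant\gamma$ disappears on the M-matrices themselves. This follows from a standard Perron–Frobenius argument.

Let $M$ be a nonsingular M-matrix and let $0<s<\min(1,1/\rho(M^{-1}))$. The vector $v:=(M-sI)^{-1}e$ is positive and $C_Dv\geqslant sv$ for all $D\in\mathcal D$. Since $C_D^{-1}\geqslant0$, one gets $C_D^{-1}v\leqslant v/s$. The upper factor in the norm $\max_i|x_i|/v_i$ is therefore at most $1/s$. The choices $D=0$ and $D=I$ give a matching lower bound, so that

$$\gamma_1(M)=\max\big(1,\rho(M^{-1})\big).$$

For rational data, this algebraic number can be compared exactly with $\gamma$.

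### 4.3 Optimal norms need not be semialgebraic

Call a norm *semialgebraic* if its unit ball is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. This covers the polyhedral and ellipsoidal norms, and the $\ell_p$ norms with rational $p$ in any basis. The argument below is of the kind used in [1; theorem 7].

**Corollary 4.1 (no semialgebraic optimal norm)** *Under the assumptions of proposition 3.1, there is a rational $M\in\mathcal N$ such that $\gamma_m(M)=\gamma$ and* (E$_m$) *holds, but* (E$_m$) *does not hold with semialgebraic norms.*

PROOF. Let $\mathcal S'$ be the set of the $a$'s for which $M(a)$ satisfies (E$_m$) with semialgebraic norms. Condition (ii) of lemma 2.1 is a finite list of inclusions between linear images of unit balls. Fix a bound on the number and the degrees of the polynomials describing these balls. The existence of suitable real coefficients is then a first-order sentence over the reals with rational constants, which is decidable [15]. Trying all the bounds in turn shows that $\mathcal S'$ is recursively enumerable.

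By proposition 3.1, $\mathcal S'\subseteq\mathbb N\setminus\mathcal S$. Equality would make $\mathcal S$ decidable. Take $M:=M(a)$ with $a\notin\mathcal S\cup\mathcal S'$. □

### 4.4 Complexity issues

For a fixed $n$, the formula of [9] gives the $\ell_\infty$ factor by a fixed number of matrix inversions. Proposition 3.1 shows that, for large $n$, no finite procedure compares the best factor with a given rational $\gamma>1$. This concerns exact computation only. By lemma 2.2, $\gamma_m(M)$ is the joint spectral radius of a finite set of matrices, so it can still be approximated to any prescribed accuracy [10].

Two questions are not settled here. The order $n_0$ comes from a universal Diophantine equation and is very large, and we do not know the smallest order at which undecidability occurs. The proof also needs $\theta<1$, so it does not tell whether (E$_1$) is decidable for $\gamma=1$.
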